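# A Minimax-Optimal Sequential Hungarian Algorithm for Assignment Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—In each of $T$ rounds, $n$ new agents must be matched to $n$ new tasks, and every matched pair returns a binary outcome from an unknown $d$-dimensional logistic model. Shi and Mei bounded the regret, normalized by $n$, by $\widetilde O(d\sqrt T)$. We give an algorithm with expected regret $O\big(1+\sqrt{dT\min\{d,\log n\}/n}\big)$ for all $n$, $d$ and $T$, together with a high-probability version. The bound hides no logarithm and needs no eigenvalue condition. We prove a matching lower bound for $d^2\le nT$, which determines the minimax regret in that range up to universal constants. The algorithm estimates each utility by a debiased logistic fit and explores through a local search driven by the Hungarian algorithm.**

## I. Introduction

An assignment problem asks for the one-to-one matching of agents to tasks with the largest total utility. With known utilities it is solved by the Hungarian algorithm (Kuhn, 1955). In a university mentoring program, however, the participants change every year, and the value of a pairing must be inferred from the covariates and feedback of earlier pairs.

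Shi and Mei (2022) modeled this situation with i.i.d. covariates and logistic feedback. They ran the Hungarian algorithm on upper confidence bounds and proved a regret bound of $\widetilde O(d\sqrt T)$, plus the length of a random warm-up that depends on a minimum eigenvalue. Their bound does not improve with the number $n$ of pairs per round, although a larger round supplies more data.

In this paper we show that, for $n\ge2$ and $d^2\le nT$, the minimax expected regret in their model is

$$
\Theta\left(1+\sqrt{\frac{dT\min\{d,\log n\}}{n}}\right). \tag{1}
$$

The upper bound holds without the restriction on $d$. In particular, over the first $n/(d\log n)$ rounds the total loss is no more than the utility of a constant number of rounds.

Three lines of work are relevant; we quote all bounds in our normalization. The first concerns contextual combinatorial semi-bandits. Takemura et al. (2021) obtain $\widetilde O(d\sqrt{T/n}+d)$ for linear rewards and show that both terms are needed in their more general model. Liu et al. (2024) obtain the leading term $\widetilde O(d\sqrt{T/n})$ for logistic rewards. Relative to these, (1) replaces a factor $\sqrt d$ by $\sqrt{\min\{d,\log n\}}$, removes the logarithms of $T$, and makes the additive term constant. Wen et al. (2025) report $\widetilde O(\sqrt{dT/n})$ for linear rewards when any $n$ arms may be selected, by a ranking argument that does not cover matchings. Qin and Zhang (2026) allow a general reward class $\mathcal F$, and their bound reads $O(\sqrt{nT\log|\mathcal F|})$ here. Guo et al. (2026) study linear matching with a fixed pool on one side, with bounds that match in $T$.

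The second line concerns logistic bandits with one pull per round. Li et al. (2017) and Jun et al. (2021) reach $\widetilde O(\sqrt{dT})$ under an eigenvalue condition. Bae and Lee (2026) remove that condition by sample splitting and a one-step correction, at an additive cost of $\widetilde O(d^{5/2})$. We also use a one-step correction, with inverse-variance weighting as in Guo et al. (2021), but we refit the pilot estimator for each target.

The third line supplies tools for exploration. Our induction over epochs follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Log-determinant exploration appears in Foster et al. (2020), and designs learned from sampled contexts appear in Ruan et al. (2021) and Zanette et al. (2021). Exchange methods for design go back to Fedorov (1972), and cutting alternating cycles is a known device for matchings (Chekuri et al., 2011). The difficulty in our problem is that the $n$ decisions of a round are coupled and are made before any feedback. We must show that a design learned from a few rounds, possibly just one, is informative about the good assignments of later rounds.

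Section II states the model, Section III the algorithm, and Section IV the results. Section V concludes, and the appendix contains all proofs.

*Notations.* We write $[n]=\{1,\dots,n\}$, $\|v\|_M=\sqrt{v^\top Mv}$ and $\|\xi\|_{L^p}=(\mathbb E|\xi|^p)^{1/p}$. The entry-wise product is $\circ$, and $\mu(s)=1/(1+\mathrm e^{-s})$. The letters $C,c$ denote positive universal constants that may change from line to line.

## II. Problem Formulation and Background

In round $t$ the player sees agent covariates $x_1^t,\dots,x_n^t$ and task covariates $z_1^t,\dots,z_n^t$ in $\mathbb R^d$, where $n\ge2$. A pair $e=(i,i')$ of this round has feature $\phi_e=x_i^t\circ z_{i'}^t$. The player picks a permutation $\pi_t$, which we identify with its set of $n$ pairs. Conditionally on the covariates and the past, these pairs return independent Bernoulli outcomes with means $u(\phi_e)$, where

$$u(\phi)=\mu(\phi^\top\theta^*).$$

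As in the regret theorem of Shi and Mei, all $n$ outcomes are observed and no historical data are assumed. Rounds of unequal size are treated in Corollary 1.

For a function $f$ of the features and an assignment $\pi$ in round $t$, put

$$f(\pi)=\sum_{e\in\pi}f(\phi_e),\qquad V_t(f)=\max_\pi f(\pi),\qquad \Delta_f(\pi)=V_t(f)-f(\pi).$$

The regret is

$$R_T=\frac1n\sum_{t=1}^T\Delta_u(\pi_t).$$

### A. Assignment with known utilities

The Hungarian algorithm finds a maximizer in $V_t(f)$ in $O(n^3)$ operations. For $g\ge0$, define

$$G_t(f,g)=V_t(f+g)-V_t(f)=\max_\pi\{g(\pi)-\Delta_f(\pi)\}. \tag{2}$$

This is nonnegative and increasing in $g$. When it is small, $g$ is small on every nearly optimal assignment for $f$. We write $\bar G(f,g)$ for its mean over a fresh round, with $f$ and $g$ held fixed. Two elementary facts will be used.

**(F1)** If $H$ is a set of disjoint pairs, at most $2|H|$ pairs of an assignment $\pi$ share an agent or a task with $H$. Some assignment contains $H$ and all the other pairs of $\pi$.

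**(F2)** If $0\le f\le b$, changing one covariate changes $V_t(f)$ by at most $b$.

## III. Our Proposed Method

The algorithm runs in epochs. Within an epoch the utility estimate is frozen, so the assignments do not depend on that epoch's outcomes. Given a confidence parameter $p\ge1$, set

$$L=\min\{d,\log n\}+p,\qquad \lambda=100L,$$

$$m_j=2^j\lceil dL/n\rceil,\qquad N_j=nm_j,\qquad \gamma_j=100\sqrt{LN_j/d}.$$

Note that $N_j\ge dL$ and $\gamma_j\ge100$.

### A. Estimating the utilities

Given data $(\phi_s,U_s)_{s\le N}$, let $M=\lambda I+\sum_s\phi_s\phi_s^\top$. For weights $w_s\ge0$, let $\theta(w)$ be the least-norm minimizer over $\|\theta\|_2\le1$ of

$$\sum_sw_s\big\{\log(1+\mathrm e^{\phi_s^\top\theta})-U_s\phi_s^\top\theta\big\}.$$

For a target feature $v$, put $a_s=v^\top M^{-1}\phi_s$ and $\tilde\eta_s=\phi_s^\top\theta(|a|)$, where $|a|=(|a_s|)_s$. Define

$$\hat\eta(v)=\sum_sa_s\left\{\tilde\eta_s+\frac{U_s-\mu(\tilde\eta_s)}{\mu'(\tilde\eta_s)}\right\}. \tag{3}$$

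The linearization error of (3) is a squared error weighted by $|a_s|$, which is why the pilot uses these weights. The utility estimate is

$$f(v)=\begin{cases}\mu(\hat\eta(v)),&d>\log n,\\ \mu(v^\top\theta(\mathbf 1)),&d\le\log n.\end{cases} \tag{4}$$

### B. Assignment by local search

Suppose we are given $f$ with values in $[0,1]$, a matrix $M\succeq100I$, a coefficient $\gamma\ge100$ and a tolerance $\zeta>0$. Let

$$M_\pi=M+\sum_{e\in\pi}\phi_e\phi_e^\top,\qquad \Psi(\pi)=f(\pi)+2\gamma\log\det M_\pi .$$

The procedure $\mathrm{Search}(f,M,\gamma,\zeta)$ starts from the identity assignment $\pi$ and repeats three steps.

1. Put $\ell_e=\|\phi_e\|^2_{M_\pi^{-1}}\le1/100$. Give pair $e$ the weight $w_e=f(\phi_e)+3\gamma\ell_e$ if $e\in\pi$, and $w_e=f(\phi_e)+\gamma\ell_e$ otherwise. Find a maximum-weight assignment $\pi'$ by the Hungarian algorithm. If $w(\pi')\le w(\pi)+\zeta$, return $\pi$.

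2. The agents with $\pi'(i)\ne\pi(i)$ form cycles, in which $\pi'$ gives each agent the current task of its successor. Give agent $i$ the mass $\ell_{i,\pi(i)}+\ell_{i,\pi'(i)}\le1/50$. A cycle of mass at most $1/4$ is one *piece*. Cut every heavier cycle into consecutive pieces, closing a piece when its mass reaches $1/12$ and appending any remainder to the last piece. These cut pieces have mass in $[1/12,1/4]$.

3. To *rotate* a piece, give each of its agents the current task of the next one, and give its last agent the current task of its first. Apply the rotation that increases $\Psi$ most.

**Algorithm 1.** Set $f_0\equiv1/2$. For epochs $k=0,1,2,\dots$:

- Reset $M\leftarrow\lambda I$.
- Run stages $j=0,\dots,k$, where stage $j$ lasts $m_j$ rounds. In each of its rounds, play $\pi_t=\mathrm{Search}(f_k,M,\gamma_j,1/m_j)$, record the outcomes, and set $M\leftarrow M_{\pi_t}$.
- Define $f_{k+1}$ by (4), using the data of epoch $k$ only.

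## IV. Theoretical Results

We keep the assumptions of Shi and Mei, except for their lower bound on $\lambda_{\min}(\mathbb E[\phi\phi^\top])$, which we drop.

**Assumption 1.** $\|\theta^*\|_2\le1$, and $\|x\circ z\|_2\le1$ for all possible covariates $x,z$.

**Assumption 2.** The covariates of each round are independent of one another and of the past. Agents have law $\mathcal P_X$ and tasks have law $\mathcal P_Z$, both unknown.

The first theorem is the estimation bound that the regret analysis needs. Part (b) is standard.

**Theorem 1.** *Let $\theta^*,\phi_1,\dots,\phi_N$ be fixed vectors in the unit ball, and let $U_s\sim\mathrm{Bernoulli}(u(\phi_s))$ be independent. For any fixed $v$ and $y\ge1$, each of the following holds with probability at least $1-\mathrm e^{-y}$:*

*(a) $|\hat\eta(v)-v^\top\theta^*|\le C\sqrt{\lambda+y}\,\|v\|_{M^{-1}}$;*

*(b) $\|\theta(\mathbf 1)-\theta^*\|_M\le C\sqrt{\lambda+d+y}$.*

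Our main results are the following two bounds.

**Theorem 2.** *Under Assumptions 1 and 2, for all $n\ge2$ and $d,T\ge1$, Algorithm 1 satisfies*

$$\|R_T\|_{L^p}\le C\left(1+\sqrt{\frac{dT(\min\{d,\log n\}+p)}{n}}\right). \tag{5}$$

*With $p=1$, $\mathbb ER_T$ is at most of order (1). With $p=\log(\mathrm e/\delta)$, $R_T$ is at most $\mathrm e$ times the right side of (5) with probability at least $1-\delta$.*

**Theorem 3.** *Let $n\ge2$ and $d\le n\sqrt T$. For every algorithm there is an instance satisfying Assumptions 1 and 2, with $\mathbb E[(x\circ z)(x\circ z)^\top]=I/d$, on which*

$$\mathbb ER_T\ge c\left(1+\sqrt{\frac{dT\min\{d,\log n\}}{n\log(2+d^2/(nT))}}\right).$$

Shi and Mei allow round $t$ to have its own size $n_t$, and divide its loss by $n_t$. Theorem 2 improves their bound in this generality too.

**Corollary 1.** *Let $T$ be known, and let the sizes $n_t\le\bar n$ be arbitrary and nonrandom, with $\bar n\ge2$. Under Assumptions 1 and 2, there is an algorithm such that, with probability at least $1-\delta$,*

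$$R_T\le C\sqrt{dT\log\bar n\,\log(\bar n/\delta)}.$$

*Remark 1.* Theorems 2 and 3 give (1) for $d^2\le nT$. Outside this range, a bound with leading term $d\sqrt T$ or $d\sqrt{T/n}$ exceeds the trivial bound $T$. The hard instances have the largest minimum eigenvalue that Assumption 1 permits, so restoring the eigenvalue condition does not change the minimax rate.

*Remark 2.* For $T\ge d^2$, Corollary 1 improves the bound of Shi and Mei by a factor of order at least $\sqrt d$. We do not claim that it is optimal for each sequence of sizes.

*Remark 3.* Algorithm 1 does not need to know $T$. A round of stage $j$ solves at most $n^2$ convex programs and makes $O(n^2\gamma_jm_j)$ Hungarian calls, which is polynomial in $n,d,t,p$. The upper bounds do not use the product form of the features, and hold for any known map $\phi(x,z)$ into the unit ball.

## V. Conclusions

We have determined the minimax regret of sequential assignment with logistic feedback up to universal constants when $d^2\le nT$. For $nT<d^2\le n^2T$, our bounds differ by a factor $O(\sqrt{\log(2+d^2/(nT))})$. Closing this gap, treating still larger $d$, and finding the exact rate for unequal round sizes remain open here. Our constants were chosen to simplify the proofs, and we have not evaluated the algorithm numerically.

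## Appendix: Proofs of Theorems

Sections A–C prove the theorems and the corollary. Sections D and E prove two lemmas stated in Section B. We use the following published results.

**(P1) Bounded differences** (McDiarmid, 1989). If $Z$ is a function of independent variables and the $i$th can change it by at most $c_i$, then $P(|Z-\mathbb EZ|\ge s)\le2\exp(-2s^2/\sum_i c_i^2)$.

**(P2) Self-bounding functions** (McDiarmid and Reed, 2006). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th. If $Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le2Z$, then $P(|Z-\mathbb EZ|\ge s)\le2\exp(-s^2/(4\mathbb EZ+4s))$.

**(P3) Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). For independent random signs $\sigma_s$, a bounded set $\mathcal T$, and 1-Lipschitz maps $\chi_s$ vanishing at $0$, we have $\mathbb E\sup_{\tau\in\mathcal T}|\sum_s\sigma_s\chi_s(\tau_s)|\le2\,\mathbb E\sup_{\tau\in\mathcal T}|\sum_s\sigma_s\tau_s|$.

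**(P4) Sparsification** (Batson et al., 2012). For finitely many $v_s\in\mathbb R^D$ there are weights $w_s\ge0$, at most $4D$ of them nonzero, with $\sum v_sv_s^\top\preceq\sum w_sv_sv_s^\top\preceq9\sum v_sv_s^\top$.

We also integrate tails without comment: if $\xi\ge0$ and $P(\xi>A_0+A_1\sqrt y+A_2y)\le C\mathrm e^{-y}$ for all $y\ge1$, then $\|\xi\|_{L^p}\le C(A_0+A_1\sqrt p+A_2p)$.

### A. Proof of Theorem 1

Put $\epsilon_s=U_s-u(\phi_s)$. On $[-1,1]$ we have $\kappa\le\mu'\le1/4$, where $\kappa=0.19$. With $h=\theta(w)-\theta^*$, first-order optimality of $\theta(w)$ gives

$$\kappa\sum_sw_s(\phi_s^\top h)^2\le h^\top\sum_sw_s\epsilon_s\phi_s. \tag{6}$$

(a) We have $\|a\|_2\le\|v\|_{M^{-1}}$ and

$$v^\top\theta^*=\sum_sa_s\phi_s^\top\theta^*+\lambda v^\top M^{-1}\theta^*,$$

where the last term has absolute value at most $\sqrt\lambda\|v\|_{M^{-1}}$. Take $w=|a|$. By Taylor's theorem, the expression in braces in (3) differs from $\phi_s^\top\theta^*+\epsilon_s/\mu'(\tilde\eta_s)$ by at most $C(\phi_s^\top h)^2$. Using (6) and $\|h\|_2\le2$, we obtain

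$$|\hat\eta(v)-v^\top\theta^*|\le\sqrt\lambda\|v\|_{M^{-1}}+C\Xi_1+\Xi_2,$$

where

$$\Xi_1=\Big\|\sum_s|a_s|\epsilon_s\phi_s\Big\|_2,\qquad \Xi_2=\sup_{\|\theta\|_2\le1}\Big|\sum_s\frac{a_s\epsilon_s}{\mu'(\phi_s^\top\theta)}\Big|.$$

Independence gives $\mathbb E\Xi_1\le\|a\|_2$. Next, $1/\mu'(\eta)=4+\chi(\eta)$, where $\chi(\eta)=2\cosh\eta-2$ vanishes at $0$ and is 3-Lipschitz on $[-1,1]$. Symmetrize, condition on $c_s=a_s\epsilon_s$, and apply (P3) to the maps $\tau\mapsto c_s\chi(\tau/c_s)/3$ for $c_s\ne0$. This gives

$$\mathbb E\Xi_2\le4\|a\|_2+C\,\mathbb E\Big\|\sum_s\sigma_sc_s\phi_s\Big\|_2\le C\|a\|_2.$$

Changing $U_s$ changes $\Xi_1+\Xi_2$ by at most $C|a_s|$, so (P1) proves (a).

(b) Let $S=\sum_s\epsilon_s\phi_s$. By (6) with $w=\mathbf 1$, we have $\|h\|_M^2\le4\lambda+\|h\|_M\|S\|_{M^{-1}}/\kappa$. Hoeffding's inequality on a $1/2$-net of the unit sphere, of size at most $5^d$, gives $\|M^{-1/2}S\|_2\le C\sqrt{d+y}$ with probability at least $1-\mathrm e^{-y}$. ∎

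### B. Proofs of Theorem 2 and Corollary 1

We measure uncertainty by

$$g_{\gamma,M}(\phi)=\psi\big(\gamma\|\phi\|^2_{M^{-1}}\big),\qquad \psi(s)=\min\{s,\sqrt s\}.$$

The function $\psi$ is increasing, and for $K\ge1$,

$$\psi(s/K^2)\le\psi(s)/K\le\psi(s/K). \tag{7}$$

**Lemma 1.** *In round $t$, $\mathrm{Search}(f,M,\gamma,\zeta)$ stops after at most $1+n^2(1+\gamma)/\zeta$ Hungarian calls. Its output $\pi$ satisfies, with $g=g_{\gamma,M_\pi}$,*

$$\Delta_f(\pi)+G_t(f,g)\le4g(\pi)+\zeta.$$

Fix an epoch $k$ and write $f=f_k$. Let $S_j$ be the set of rounds in its stage $j$. Let $M_t$ be the matrix after round $t$, let $M^{(j)}$ be the matrix after stage $j$, and put $g_j=g_{\gamma_j,M^{(j)}}$. Define

$$\rho_j=\sqrt{dLN_j}+n^{3/4}m_j^{1/4},$$

so that $2^{1/4}\rho_j\le\rho_{j+1}\le2^{1/2}\rho_j$ and $\gamma_jd\le100\rho_j$. The next lemma passes between observed rounds and fresh ones.

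**Lemma 2.** *There are $\xi_j,\xi_j'\ge0$ with $\|\xi_j\|_{L^p}+\|\xi'_j\|_{L^p}\le C\rho_j$ such that*

$$m_j\bar G(f,g_j/10)\le C\sum_{t\in S_j}G_t(f,g_j)+\xi_j\qquad(j\le k), \tag{8}$$

$$\sum_{t\in S_{j+1}}G_t(f,g_j/10)\le Cm_j\bar G(f,g_j/10)+\xi_j'\qquad(j<k). \tag{9}$$

*Proof of Theorem 2.* Since losses are nonnegative, we may let the last epoch run to its end.

**Step 1: the cost of exploration.** Put

$$Y_j=\sum_{t\in S_j}g_{\gamma_j,M_t}(\pi_t),\qquad A_j=\sum_{t\in S_j}\Delta_f(\pi_t).$$

Since $g_j\le g_{\gamma_j,M_t}$ for $t\in S_j$, Lemma 1 gives

$$A_j+\sum_{t\in S_j}G_t(f,g_j)\le4Y_j+1. \tag{10}$$

We claim that $\|Y_j\|_{L^p}\le C\rho_j$. The usual elliptical potential bound would lose a logarithm here, so we compare consecutive stages instead.

For a pair $e$ played in round $t$, write $\ell_e=\|\phi_e\|^2_{M_t^{-1}}$. In stage 0 we have $\sum_e\ell_e\le d$. Indeed, if $m_0=1$ the sum is $\operatorname{tr}(M_t^{-1}(M_t-\lambda I))$. If $m_0>1$, then $N_0\le2dL$ and the sum is at most $N_0/\lambda$. Hence $Y_0\le\gamma_0d$.

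For stage $j+1$, combining (2), (9), (8) and (10) gives a universal $C_0\ge1$ with

$$\sum_{t\in S_{j+1}}g_j(\pi_t)\le10A_{j+1}+10\sum_{t\in S_{j+1}}G_t(f,g_j/10)\le C_0(Y_{j+1}+Y_j+1+\xi_j+\xi'_j). \tag{11}$$

Let $K=3C_0$, and let $J$ be the set of pairs played in stage $j+1$ for which $\|\phi_e\|^2_{(M^{(j)})^{-1}}\le2K^2\ell_e$. For a played pair outside $J$, (7) and $\gamma_{j+1}\le2\gamma_j$ give $\psi(\gamma_{j+1}\ell_e)\le g_j(\phi_e)/K$.

To bound $h=\sum_{e\in J}\ell_e$, let $B_t\preceq M_t$ be $M^{(j)}$ plus the sum of $\phi_e\phi_e^\top$ over the pairs of $J$ played up to round $t$. Using $1-s\le-\log s$ and then the arithmetic-geometric mean inequality on eigenvalues,

$$h\le\sum_{t\in S_{j+1}}\operatorname{tr}\big(B_t^{-1}(B_t-B_{t-1})\big)\le\sum_{t\in S_{j+1}}\log\frac{\det B_t}{\det B_{t-1}}\le d\log\Big(1+\frac{2K^2h}{d}\Big).$$

As $\log(1+s)\le\sqrt s$, it follows that $h\le2K^2d$. Together with (11), this yields

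$$Y_{j+1}\le\tfrac13(Y_{j+1}+Y_j+1+\xi_j+\xi'_j)+2K^2\gamma_{j+1}d.$$

Thus $\|Y_{j+1}\|_{L^p}\le\frac12\|Y_j\|_{L^p}+C\rho_{j+1}$, which proves the claim. By (10) and (8),

$$\Big\|\sum_{j\le k}A_j\Big\|_{L^p}\le C\rho_k,\qquad m_k\|\bar G(f_k,g_k/10)\|_{L^p}\le C\rho_k. \tag{12}$$

**Step 2: the estimation error.** Define $F_t(f)=G_t(u,4|f-u|)$ and $\bar F_k=\bar G(u,4|f_k-u|)$. By (2), every assignment satisfies

$$|f-u|(\pi)\le\tfrac14\{\Delta_u(\pi)+F_t(f)\}.$$

Applying this to $\pi$ and to an optimal assignment for $u$, or for $f$, gives respectively

$$\Delta_u(\pi)\le2\Delta_f(\pi)+F_t(f),\qquad \Delta_f(\pi)\le2\Delta_u(\pi)+F_t(f). \tag{13}$$

Consider a fresh round $t$, and let $M=M^{(k)}$. Let $Z(v)$ be the absolute error of the logit of $f_{k+1}(v)$, divided by $\|v\|_{M^{-1}}$, with $Z(0)=0$. Put $Q=\sum_i\max_{i'}Z(\phi_{i,i'})^2$.

Condition on all covariates and on the outcomes of epochs before $k$. The design of epoch $k$ is then fixed and its outcomes are independent, so Theorem 1 applies. If $d>\log n$, use part (a) with a union bound over $i'$. Otherwise use part (b) and Cauchy–Schwarz. In both cases,

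$$\|Q\|_{L^p}\le CnL. \tag{14}$$

Writing $\ell=\|v\|^2_{M^{-1}}$, we have

$$4|f_{k+1}(v)-u(v)|\le\min\{4,Z(v)\sqrt\ell\}\le\frac{g_k(v)}{40}+\frac{1600Z(v)^2}{\gamma_k}. \tag{15}$$

For the last inequality, if $\gamma_k\ell\ge160^2$ then $g_k(v)/40\ge4$. Otherwise $g_k(v)\ge\gamma_k\ell/160$, and we use $Z\sqrt\ell\le\gamma_k\ell/6400+1600Z^2/\gamma_k$.

By (2) and (13), every $\pi$ satisfies

$$g_k(\pi)/10\le2\Delta_u(\pi)+F_t(f_k)+G_t(f_k,g_k/10).$$

Sum (15) over the pairs of $\pi$, subtract $\Delta_u(\pi)$, and maximize over $\pi$:

$$F_t(f_{k+1})\le\tfrac14F_t(f_k)+\tfrac14G_t(f_k,g_k/10)+1600\,Q/\gamma_k.$$

Now average over the fresh round and multiply by $m_{k+1}=2m_k$. By (12), (14), Jensen's inequality and $N_kL/\gamma_k\le\rho_k$,

$$m_{k+1}\|\bar F_{k+1}\|_{L^p}\le\tfrac12m_k\|\bar F_k\|_{L^p}+C\rho_k.$$

Since $\bar F_0\le4n$, we conclude that

$$m_k\|\bar F_k\|_{L^p}\le2^{2-k}N_0+C\rho_k. \tag{16}$$

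**Step 3: summing over epochs.** By (13), the sum of $\Delta_u(\pi_t)$ over epoch $k$ is at most $2\sum_jA_j+\sum_tF_t(f_k)$. The epoch has fewer than $2m_k$ rounds, whose covariates are independent of $f_k$. Hence (F2) and (P1) give

$$\Big\|\sum_tF_t(f_k)\Big\|_{L^p}\le2m_k\|\bar F_k\|_{L^p}+C\sqrt{N_kp}.$$

By (12) and (16), epoch $k$ therefore contributes at most $C(2^{-k}N_0+\rho_k)$ to $n\|R_T\|_{L^p}$.

If $T\ge m_0$, the epoch $k$ containing round $T$ has $m_k\le2T$. Summing the geometric series gives

$$\|R_T\|_{L^p}\le C\big\{\min(T,m_0)+\sqrt{dLT/n}+(T/n)^{1/4}\big\}.$$

This also holds for $T<m_0$, since $R_T\le T$. Either $m_0=1$ or $m_0\le2dL/n$, so $\min(T,m_0)\le1+\sqrt{2dLT/n}$. Also $(T/n)^{1/4}\le1+\sqrt{T/n}$. This proves (5), and Markov's inequality gives the high-probability statement. ∎

*Proof of Corollary 1.* Rounds of size 1 have no loss. For the others, round $n_t$ down to $n_t'$ by keeping its $1+\lceil\frac12\log_2T\rceil$ leading binary digits. Then $n_t-n_t'\le n_t/\sqrt T$, and $n_t'$ takes at most $C\sqrt T\log\bar n$ values.

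Run a separate copy of Algorithm 1 for each value, with $p=\log(\mathrm e/\delta)$. Give it the first $n'_t$ agents and tasks, and match the rest arbitrarily. At most $2(n_t-n_t')$ pairs of an optimal assignment involve an omitted agent or task, so this adds at most $2/\sqrt T$ to each round's normalized loss. If the value $n$ occurs $T_n$ times, Theorem 2 gives

$$\|R_T\|_{L^p}\le C\sqrt T\log\bar n+C\sqrt{d(\log\bar n+p)}\sum_{n=2}^{\bar n}\sqrt{T_n/n}.$$

The last sum is at most $\sqrt{T\log\bar n}$ by Cauchy–Schwarz. Markov's inequality finishes the proof. ∎

### C. Proof of Theorem 3

We embed many small bandit problems in one instance, as Chu et al. (2011) and Li et al. (2019) do for single pulls. Here the features must also factor as $x\circ z$ with $x,z$ independent, and the good pairs must fit into a matching. Put $N=nT\ge d$.

**The instances.** Let $q\ge2$ be a power of two, and let $s\ge1$ be an integer with $k:=s(q-1)\le d$. Put $B=\lfloor d/k\rfloor$, so that $Bk\ge d/2$. For $\alpha\in\Gamma:=\mathbb Z_2^{\log_2q}$, define

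$$h(\alpha)=\big((-1)^{\alpha\cdot a}\big)_{a\in\Gamma\setminus\{0\}}\in\mathbb R^{q-1}.$$

Then $h(\alpha)\circ h(\beta)=h(\alpha+\beta)$ and $h(\alpha)^\top h(\beta)=q\mathbf 1\{\alpha=\beta\}-1$. For uniform $\alpha$, the vector $h(\alpha)$ has mean zero and identity covariance.

Split $Bk$ coordinates into cells $(b,l)\in[B]\times[s]$ of size $q-1$, and call the remaining coordinates spare.

- A task has a uniform label $\beta\in\Gamma^s$. Its covariate is $h(\beta_l)/\sqrt k$ on each cell $(b,l)$, and 1 on each spare coordinate.
- An agent has a uniform label $\alpha\in\Gamma^s$ and an independent class. Each class $b\in[B]$ has probability $k/d$; the covariate is then $h(\alpha_l)$ on the cells $(b,l)$, $l\in[s]$, and zero elsewhere. We call these agents *active*. Each spare coordinate is a class of probability $1/d$, whose covariate is the corresponding unit vector.

Thus $\|\phi\|_2=1$ and $\mathbb E\phi\phi^\top=I/d$.

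Draw independent uniform $\omega_{b,l}\in\Gamma$. Let $\theta^*$ equal $\varepsilon\sqrt{q-1}\,h(\omega_{b,l})/q$ on cell $(b,l)$ and zero on spare coordinates. Then $\|\theta^*\|_2^2\le Bs\varepsilon^2$, which we will keep at most 1.

A pair whose agent has class $b\in[B]$ *hits* position $l$ if $\alpha_l+\beta_l=\omega_{b,l}$. With $r$ hits its logit is $\varepsilon(r-s/q)/\sqrt s$. Its utility therefore exceeds the zero-hit utility by an amount in

$$\big[0.19\,\varepsilon r/\sqrt s,\ 0.25\,\varepsilon r/\sqrt s\big]. \tag{17}$$

Inactive agents have utility $1/2$ with every task. Define the *hit rate* of a policy as its expected total number of hits divided by $sN\cdot Bk/d$.

**The oracle.** Give an active agent of class $b$ the target label $\alpha+\omega_{b,\cdot}$, and an inactive agent the target $\alpha$. The targets are i.i.d. uniform on $Q=q^s$ values and independent of the classes. Let $a_\beta$ count the agents with target $\beta$ in a round, and $a'_\beta$ the tasks with label $\beta$. Without looking at classes, one can give

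$$\sum_\beta\min(a_\beta,a'_\beta)=n-\tfrac12\sum_\beta|a_\beta-a'_\beta|$$

agents their target. By Cauchy–Schwarz, this policy has hit rate at least $1-\sqrt{(Q-1)/(2n)}$. This is at least $0.9$ if $Q\le n/50$. If $Q=2$, the hit rate is at least $0.59$: the formula covers $n\ge3$, and for $n=2$ the expected fraction receiving their target is $5/8$.

**The learner.** Take $\varepsilon=\sqrt{d/N}/20$. Fix a cell $(b,l)$, and condition on all covariates and the other entries of $\omega$. Let $H$ be the total number of class-$b$ agents, and let $H_a$ count those matched with $\alpha_l+\beta_l=a$.

Let $P_a$ be the law of the history when $\omega_{b,l}=a$. Let $P_\circ$ be the auxiliary law in which hits in this cell do not contribute to the logit. Bernoulli laws whose logits differ by $\eta$ have divergence at most $\eta^2/8$, so

$$\mathrm{KL}(P_\circ,P_a)\le\frac{\varepsilon^2}{8s}\,\mathbb E_\circ H_a.$$

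Pinsker's and Jensen's inequalities, with $\sum_aH_a=H$, give

$$\frac1q\sum_a\mathbb E_aH_a\le\frac Hq+H\sqrt{\frac{\varepsilon^2H}{16sq}}.$$

The variable $H$ is binomial with mean $\nu=Nk/d\ge1$, so $\mathbb EH^{3/2}\le\sqrt{\mathbb EH\,\mathbb EH^2}\le\nu\sqrt{2\nu}$. The learner's hit rate is therefore at most $1/q+\varepsilon\sqrt{N/(8d)}\le0.55$.

If $Q\le n/50$, use (17) and $0.19\cdot0.9>0.25\cdot0.55$. If $Q=2$, active pairs have only two utility values, and we use $0.59>0.55$. In both cases, averaging over $\omega$,

$$\mathbb ER_T\ge cT\varepsilon\sqrt s\ge c\sqrt{dTs/n}. \tag{18}$$

**Choice of $q$ and $s$.** Put $\tau=d^2/N\le\min\{n,d\}$. Let $q$ be the least power of two with $q\ge\max\{2,\tau/200\}$. Then $Bs\varepsilon^2\le\tau/(400(q-1))\le1$. Also, either $q=2$ or $q\le\tau/100$.

Let $s$ be the largest integer with $s(q-1)\le d$ and $q^s\le\max\{2,n/50\}$. Then $s\ge1$, (18) applies, and

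$$s\ge c\min\{d/q,\ \log n/\log q\}.$$

If $q>2$, then $d/q=\sqrt{\tau N}/q\ge\sqrt{n/q}\ge c\log n/\log q$. Hence in all cases $s\ge c\min\{d,\log n\}/\log(2+\tau)$, and (18) gives the second term of the theorem.

**The constant term.** If $n\le100d$, (18) is already at least a constant. Otherwise take $s=1$, $\varepsilon=1/2$, and the largest power of two $q$ with $q-1\le d$. Then $B\le2$ and $Q\le2d\le n/50$. The first assignment is independent of $\omega$, so its hit rate is $1/q\le1/2$, against at least $0.9$ for the oracle. By (17), that round alone costs a constant.

For each of the two bounds some fixed $\omega$ attains at least the average. Taking the larger bound proves the theorem. ∎

### D. Proof of Lemma 1

**Termination.** Consider a piece $\mathcal I$, and let $\pi_{\mathcal I},\pi'_{\mathcal I}$ be the pairs of its agents under $\pi,\pi'$. Let $A$ and $A'$ be the sums of $\ell_e$ over these two sets, so that $A+A'\le1/4$. Put $\chi=1$ for a cut piece and $\chi=0$ for a whole cycle.

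The rotation removes $\pi_{\mathcal I}$ and adds $\pi'_{\mathcal I}$, except that one added pair is replaced by another when $\chi=1$. Omitting the replacement pair only lowers $\Psi$. After this omission, the new matrix is $M_\pi^{1/2}(I+X)M_\pi^{1/2}$, where $X$ is symmetric with

$$\operatorname{tr}X\ge A'-A-\chi/100,\qquad \|X\|_F\le A+A'\le1/4.$$

Since $\log\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2$, the gain in $\Psi$ is at least

$$f(\pi'_{\mathcal I})-f(\pi_{\mathcal I})+2\gamma(A'-A)-\tfrac\gamma2(A+A')-\chi(1+\gamma/50).$$

A cut piece has $A+A'\ge1/12$, so $\chi(1+\gamma/50)\le\frac\gamma2(A+A')$ for $\gamma\ge100$. The gain is therefore at least

$$f(\pi'_{\mathcal I})-f(\pi_{\mathcal I})+\gamma A'-3\gamma A=w(\pi'_{\mathcal I})-w(\pi_{\mathcal I}).$$

These lower bounds sum to $w(\pi')-w(\pi)$ over at most $n$ pieces. Each iteration that does not stop thus raises $\Psi$ by at least $\zeta/n$. The range of $\Psi$ has length at most $n+2\gamma n/100$, which gives the bound on the number of calls.

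**The output.** Let $\pi$ be the output, with weights $w$. Fix $b\ge1$, put $g^b(\phi_e)=\min\{\gamma\ell_e,b\}$, and let $H=\{e\in\pi:\gamma\ell_e>b\}$.

For any assignment $\pi'$, let $\pi''\supseteq H$ be obtained from it by (F1). The stopping rule gives $w(\pi''\setminus H)\le w(\pi\setminus H)+\zeta$. Since $w\ge f+g^b\ge0$,

$$
\begin{aligned}
(f+g^b)(\pi')&\le w(\pi''\setminus H)+2|H|(1+b)\\
&\le f(\pi)+3g^b(\pi\setminus H)+\zeta+4b|H|\\
&\le f(\pi)+4g^b(\pi)+\zeta.
\end{aligned}
$$

Now let $b\ge1$ be random, with $P(b>y)=1/(2\sqrt y)$ for $y\ge1$. Then $\mathbb E\min\{s,b\}=\psi(s)$. Averaging over $b$ and maximizing over $\pi'$ gives $V_t(f+g)\le f(\pi)+4g(\pi)+\zeta$, which is the claim. ∎

### E. Proof of Lemma 2

Write $m=m_j$, $N=N_j$ and $b=(N/(dL))^{1/4}\ge1$. For every $M\succeq\lambda I$ we have $g_{\gamma_j,M}\le\sqrt{\gamma_j/\lambda}=b$. Also $\sqrt{dLN}=dLb^2$, so

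$$bp+\sqrt{Np}\le2\rho_j. \tag{19}$$

Define the increasing, subadditive function

$$D(y)=\min\{\sqrt{Ny},\ n^{1/2}m^{1/4}y^{3/4}\}.$$

**Step 1: a fixed function.** Fix $0\le f\le1$ and $0\le g\le b$, and take $m$ independent rounds. We show that for $y\ge1$, with probability at least $1-5\mathrm e^{-y}$,

$$\sum_tG_t(f,g)\le C\big\{m\bar G(f,g)+by+\sqrt{Ny}\big\}, \tag{20}$$

$$m\bar G(f,g)\le C\Big\{\sum_tG_t(f,g)+by+D(y)\Big\}. \tag{21}$$

Put $X_t=G_t(f,\min\{g,2\})$ and $W_t=V_t((g-2)_+)$. Then

$$\max\{X_t,W_t\}\le G_t(f,g)\le X_t+W_t. \tag{22}$$

Only $W_t\le G_t(f,g)$ needs an argument. Let $H$ be the pairs with $g>2$ in an assignment attaining $W_t$. Inserting $H$ into an optimal assignment for $f$, by (F1), gives $V_t(f+g)\ge V_t(f)-2|H|+g(H)=V_t(f)+W_t$.

Let $W=\sum_tW_t$, and fix optimal assignments attaining it. Changing one covariate lowers $W$ by at most the weight of the pair containing that covariate. These weights are at most $b$, and their sum over all covariates is $2W$. So (P2) applies to $W/b$, and with probability at least $1-2\mathrm e^{-y}$,

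$$|W-\mathbb EW|\le\tfrac12\mathbb EW+Cby. \tag{23}$$

Let $a=\mathbb EX_t$. By (F2), one covariate changes $X_t$ by at most 4. Hence (P1) gives $\mathbb E(X_t-a)^4\le Cn^2$ and, with probability at least $1-2\mathrm e^{-y}$,

$$\Big|\sum_tX_t-ma\Big|\le C\sqrt{Ny}. \tag{24}$$

Inequality (20) follows from (22)–(24).

For (21) we need a sharper lower tail. Hölder's inequality gives

$$\mathbb EX_t^2\le a^{2/3}(\mathbb EX_t^4)^{1/3}\le C\{a^2+(an)^{2/3}\}.$$

Since $X_t\ge0$, Chernoff's method with $\mathrm e^{-s}\le1-s+s^2/2$ shows that, with probability at least $1-\mathrm e^{-y}$,

$$ma-\sum_tX_t\le\sqrt{2my\,\mathbb EX_t^2}\le C_1a\sqrt{my}+C_1(ma)^{1/3}\big(n^{1/2}m^{1/4}y^{3/4}\big)^{2/3},$$

where $C_1\ge1$ is universal. If $y\le m/(16C_1^2)$, Young's inequality bounds the right side by $ma/2+CD(y)$. For larger $y$, we have $\sqrt{Ny}\le CD(y)$ and use (24). In both cases $ma\le2\sum_tX_t+CD(y)$. Together with (22) and (23), this proves (21).

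The rounds of stage $j+1$ are independent of $(f,g_j)$. Applying (20) to each half of that stage and using (19) proves (9).

**Step 2: a function chosen from the data.** For (8), we must handle the dependence of $g_j$ on stage $j$. We use sample compression, an idea due to Littlestone and Warmuth (1986). Condition on everything before the stage, and let $M^-$ be the matrix at its start.

Apply (P4) to the vectors $(\phi_e,1)\in\mathbb R^{d+1}$ of the $N$ played pairs, and round the weights up to integers. At most $r=4(d+1)$ weights are nonzero. The last coordinate shows that their sum is at most $10N$. The matrix $M^w=M^-+\sum_ew_e\phi_e\phi_e^\top$ satisfies $M^{(j)}\preceq M^w\preceq10M^{(j)}$. By (7), the function $g^w=g_{\gamma_j,M^w}$ satisfies

$$g_j/10\le g^w\le g_j. \tag{25}$$

Let $\mathcal W$ be the set of all nonnegative integer arrays, indexed by the $nN$ pair positions $(t,i,i')$ of the stage, with at most $r$ nonzero entries and sum at most $10N$. This set is nonrandom, and

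$$\log|\mathcal W|\le\log\binom{nN+r}{r}+\log\binom{10N+r}{r}\le Cd\Lambda,\qquad \Lambda:=\log(\mathrm enN/d).$$

For fixed $w\in\mathcal W$, the function $g^w$ depends on at most $2r$ covariates, at fixed positions. Replace these covariates in the rounds by independent copies, keeping $g^w$ unchanged. The modified rounds have the original law and are independent of $g^w$, so (21) applies to them. By (F2), the replacement changes $\sum_tG_t(f,g^w)$ by at most $2r(2+b)\le Cdb$.

Apply (21) at level $y+\log|\mathcal W|$, take a union bound, and use (25). With probability at least $1-5\mathrm e^{-y}$,

$$m\bar G(f,g_j/10)\le C\Big\{\sum_{t\in S_j}G_t(f,g_j)+bd\Lambda+D(d\Lambda)+by+\sqrt{Ny}\Big\}.$$

In view of (19), it remains to show that $bd\Lambda+D(d\Lambda)\le C\rho_j$.

**Step 3: the remainder.** We have $\Lambda=1+\log n+\log(Lb^4)$. If $\log n\le d$, then $\log n\le L$. Otherwise $d\le L$, and $\log n\le\log N\le\log(L^2b^4)$. In both cases $\Lambda\le CLb$, so $bd\Lambda\le CdLb^2\le C\rho_j$.

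For the other term, write $\Lambda=\log(\mathrm en^2m/d)$ and consider three cases.

- If $m\ge nd$, then $\Lambda\le1+3\log(m/d)$, and $D(d\Lambda)\le\sqrt{dN}\,(d/m)^{1/4}\Lambda^{3/4}\le C\sqrt{dN}$.
- If $m<nd$ and $\log n\le d$, then $\Lambda\le C\log n\le CL$, and $D(d\Lambda)\le C\sqrt{dLN}$.
- If $m<nd$ and $d<\log n$, then $d\Lambda\le C\log^2n$, and $D(d\Lambda)\le Cn^{1/2}m^{1/4}\log^{3/2}n\le Cn^{3/4}m^{1/4}$.

Each bound is at most $C\rho_j$, which proves (8). ∎
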